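# Complementarity and curvature conditions in the optimal control of general Cahn–Hilliard systems with fractional operators and double obstacle potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Colli, Gilardi and Sprekels derived first-order optimality conditions for the distributed control of a Cahn–Hilliard system with spectral powers $A^{2r}$, $B^{2\sigma}$ and a double obstacle potential. Their theorem requires positive viscosity $\tau$, that $B^{2\sigma}$ be the Neumann Laplacian, and that $D(A^{2r})\subset L^\infty(\Omega)$. It contains no complementarity condition. We prove a stronger theorem for all operators covered by their well-posedness theory, all $r,\sigma>0$, and all $\tau\ge0$. For $\tau=0$ we assume that the terminal residual belongs to $D(A^r)$. The admissible controls may form any convex subset of $H^1(0,T;L^2(\Omega))$. The multiplier annihilates the test functions dominated by the distance of the state from the obstacles, and the adjoint state lies in the critical cone. Their product, understood in a time-weighted energy sense, is bounded below by a nonnegative curvature functional of the constraint set. In an example with an operator of order eight, this last condition rules out a control that satisfies all the usual sign conditions of strong stationarity.

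## 1 Introduction

Let $\Omega\subset\mathbb R^3$ be a bounded smooth domain, $T>0$, and $Q:=\Omega\times(0,T)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $H:=L^2(\Omega)$. Two operators are given, subject to the hypotheses of [6]:

**(A1)** $A$ and $B$ are unbounded, nonnegative, selfadjoint operators in $H$ with compact resolvents.

**(A2)** The lowest eigenvalue $\lambda_1$ of $A$ is positive, or else $\ker A$ consists of the constant functions and these belong to $D(B^\sigma)$.

Put $V_A^r:=D(A^r)$, $V:=D(B^\sigma)$, and $K:=\{v\in V:|v|\le1\text{ a.e.}\}$. For a control $u$, the state system asks for $(\mu,y)$ with $y(0)=y_0$ such that, for a.e. $t$, we have $y(t)\in K$ and

$$\langle\partial_ty,v\rangle_{V_A^r}+(A^r\mu,A^rv)=0\quad\forall v\in V_A^r,\tag{1.1}$$

$$(\tau\partial_ty+f'(y)-\mu-u,\,y-v)+(B^\sigma y,B^\sigma(y-v))\le0\quad\forall v\in K.\tag{1.2}$$

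This is the weak form of the Cahn–Hilliard system

$$\partial_ty+A^{2r}\mu=0,\qquad \tau\partial_ty+B^{2\sigma}y+\partial I_{[-1,1]}(y)+f'(y)\ni\mu+u,$$

where $I_{[-1,1]}$ is the indicator function of $[-1,1]$. We study the following problem.

**(CP)** Minimize, over $u\in\mathcal U_{\rm ad}$ and subject to the state system,

$$\mathcal J(y,u):=\frac{\beta_1}2\|y(T)-y_\Omega\|^2+\frac{\beta_2}2\int_Q|y-y_Q|^2+\frac{\beta_3}2\int_Q|u|^2 .$$

The remaining standing assumptions are these:

**(A3)** $r,\sigma>0$, $\tau\ge0$, and $f\in C^2(\mathbb R)$ with $|f''|\le L$.

**(A4)** $y_0\in K$. If $\lambda_1=0$, the mean value of $y_0$ lies in $(-1,1)$.

**(A5)** $\mathcal U_{\rm ad}\subset H^1(0,T;H)$ is nonempty and convex, $\beta_i\ge0$, $y_\Omega\in H$, and $y_Q\in L^2(Q)$.

Colli, Gilardi and Sprekels [8] treated (CP), for a particular bounded set $\mathcal U_{\rm ad}$, by the deep quench method. This method replaces the indicator function with logarithmic potentials. To differentiate the resulting solution operators, they needed the separation property used in [7], and therefore assumed

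$$\tau>0,\qquad B^{2\sigma}=-\Delta\ \text{(Neumann)},\qquad D(A^{2r})\subset L^\infty(\Omega),\qquad y_0\in D(B^{2\sigma}),\quad \|y_0\|_\infty<1.\tag{1.3}$$

Their main result, [8, Thm. 5.4], provides an adjoint state $\bar q$ and a multiplier $\Lambda$ that satisfy an adjoint equation and a variational inequality. Complementarity conditions are left open in [8, Rem. 5.6]. Without them, the adjoint equation only defines $\Lambda$. For instance, if $\beta_3=0$, every admissible control satisfies the conclusions with $\bar q=0$.

Our main result, Theorem 5.3, dispenses with all of (1.3). Its only hypothesis beyond (A1)–(A5) is that $\beta_1(\bar y(T)-y_\Omega)\in V_A^r$ when $\tau=0$, where $\bar y$ is the optimal state. It also adds three conclusions:

- $\Lambda$ vanishes on every test function $v$ with $|v|\le C(1-|\bar y|)$.
- $\bar q(t)$ belongs to the critical cone of the constraint for a.e. $t$.
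- The product of $\Lambda$ and $\bar q$, in an energy sense and with time weights growing at least at a fixed exponential rate, dominates the curvature of $K$ in the direction $\bar q$.

Theorem 5.4 gives a companion multiplier for which a sign condition holds for $\Lambda$ instead of $\bar q$.

In this generality there is no maximum principle, $V$ need not be stable under truncation, and the reaction of the obstacles need not be a function. We therefore differentiate no solution operator. We construct a monotone adjoint equation from a finite variation of the state. The adjoint variable is penalized so that a small multiple of it is almost a feasible variation. Brouwer's theorem then selects the direction of the variation and the size of this multiple together. The choice of the size produces the curvature term.

We now comment on related work. For the classical Cahn–Hilliard system, Hintermüller and Wegner [13] obtained a function space version of C-stationarity. The deep quench method was later applied to fractional phase field systems [9] and to tumor growth [10]. Strong stationarity for elliptic obstacle problems goes back to Mignot and Puel [16]. For second-order parabolic obstacle problems, directional differentiability was proved by Christof [3] in the unilateral case and by Blomeyer and Christof [2] in the bilateral case. Their arguments use order properties that (1.1)–(1.2) lacks. We know of no earlier complementarity result for (CP) with general operators.

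Several of our tools have precedents. Adjoint equations with difference quotients as coefficients occur in Sturm's averaged adjoint method [19]. The projection used in the fixed point argument is the standard device for proving the Hartman–Stampacchia theorem [12]. Harder [11] used the Poincaré–Miranda theorem to select multipliers with additional signs in finite dimensions. Limits of linear equations with nonnegative potentials describe generalized derivatives of the elliptic obstacle problem in [1, 17]. Our curvature functional adapts the weak second subderivative of Christof and Wachsmuth [4, 5], and its pointwise form reflects Kawasaki's envelope-like effect [15].

Section 2 provides the functional analytic tools, and Section 3 treats the state system and its penalization. Section 4 studies variations of an optimal control. The optimality conditions are derived in Section 5 and made explicit for operators of high order in Section 6. We write $(\cdot,\cdot)_Q$ and $\|\cdot\|_Q$ for the inner product and norm of $L^2(Q)$, and $a^\pm:=\max\{\pm a,0\}$.

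## 2 Fractional powers and auxiliary results

Let $\{e_j\}$ be an orthonormal basis of $H$ with $Ae_j=\lambda_je_j$, so that $A^rv=\sum_j\lambda_j^r(v,e_j)e_j$. The powers of $B$ are defined likewise. We set $\|v\|_V^2:=\|v\|^2+\|B^\sigma v\|^2$. The pairing of $V^*$ and $V$ that extends $(\cdot,\cdot)$ is denoted by $\langle\cdot,\cdot\rangle$.

Let $G:=(\ker A)^\perp$ and $W:=V\cap G$. By (A2), $W$ is dense in $G$. Let $X$ be the completion of $G$ for the inner product

$$(v,w)_X:=\sum_{\lambda_j>0}(\lambda_j^{-2r}+\tau)(v,e_j)(w,e_j),$$

with norm $|\cdot|_X$. If $\tau>0$, then $X=G$. Since $W\subset G$ is compact, Ehrling's lemma gives, for every $\delta>0$,

$$\|v\|^2\le\delta\|v\|_V^2+C_\delta|v|_X^2\quad\forall v\in W.\tag{2.1}$$

Hence we can fix $k\ge0$ such that

$$\|B^\sigma v\|^2-L\|v\|^2+k|v|_X^2\ge\tfrac12\|v\|_V^2\quad\forall v\in W.\tag{2.2}$$

Time derivatives will be taken in the Hilbert triple $(W,X,W^*)$, whose pairing $[\cdot,\cdot]$ extends $(\cdot,\cdot)_X$. We use the spaces

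$$\mathcal V:=L^2(0,T;V),\qquad\mathcal W:=L^2(0,T;W),\qquad\mathcal Y:=\mathcal W\cap C^0([0,T];X),$$

$$\mathcal P:=\mathcal W\cap H^1(0,T;W^*)\subset\mathcal Y,\qquad\mathcal Z:=\{v\in\mathcal W\cap H^1(0,T;X):v(0)=0\},$$

with sum norms on the intersections. The pairing of $\mathcal V^*$ and $\mathcal V$ is $\langle\!\langle\cdot,\cdot\rangle\!\rangle$.

We recall a standard solvability result. Let $F(t,\cdot):W\to W^*$ be measurable in $t$ and uniformly Lipschitz, with $F(\cdot,0)\in L^2(0,T;W^*)$ and

$$[F(t,v)-F(t,w),v-w]+k|v-w|_X^2\ge\tfrac12\|v-w\|_V^2 .\tag{2.3}$$

Then $\partial_tv+F(t,v)=0$ has a unique solution in $\mathcal P$ for every initial value in $X$. This follows by applying [18, Prop. III.4.1] to $e^{-kt}v$.

**Lemma 2.1.** *Let $\{\rho_n\}$ be bounded in $L^\infty(Q)$ and tend to zero in measure, and let $\{v_n\}$ be bounded in $\mathcal Y$. Then $\|\rho_nv_n\|_Q\to0$.*

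*Proof.* As $W\subset X$ is compact, $X$ has an orthonormal basis $\{\omega_j\}$ that is an orthogonal basis of $W$, with $\|\omega_j\|_V\to\infty$. Let $\Pi_J$ be the projection onto the span of its first $J$ elements. By (2.1), $\|v-\Pi_Jv\|\le\delta_J\|v\|_V$ on $W$, where $\delta_J\to0$. Also, $|\Pi_Jv|\le|v|_X\sum_{j\le J}|\omega_j|$ pointwise. Thus

$$\|\rho_nv_n\|_Q\le C\delta_J+C\Big\|\rho_n\sum_{j\le J}|\omega_j|\Big\|_Q .$$

Let first $n\to\infty$ and then $J\to\infty$. ∎

The next lemma replaces a normal functional by a function that is almost normal pointwise. It is an instance of subdifferential calculus without qualification conditions (cf. [14]).

**Lemma 2.2.** *Let $y\in\mathcal V$ with $|y|\le1$. Let $\xi\in\mathcal V^*$ satisfy $\langle\!\langle\xi,v\rangle\!\rangle\le0$ whenever $v\in\mathcal V$ and $|y+v|\le1$. For each $\delta\in(0,1]$ there is $\eta\in L^\infty(Q)$ with*

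$$\|\eta-\xi\|_{\mathcal V^*}\le\delta,\qquad\int_Q(|\eta|-\eta y)\le\delta .\tag{2.4}$$

*Consequently, $\|\eta\|_{L^1(Q)}$ is bounded independently of $\delta$, and for all such $v$,*

$$\int_Q|\eta|(1-|y|)\le\delta,\qquad\int_Q(\eta v)^+\le\delta,\qquad\int_Q|\eta v|\le-\langle\!\langle\xi,v\rangle\!\rangle+\delta(\|v\|_{\mathcal V}+2).\tag{2.5}$$

*Proof.* The pairs $(\eta,m)\in L^\infty(Q)\times\mathbb R$ with $m\ge\int_Q(|\eta|-\eta y)$ form a convex cone. Suppose that its closure in $\mathcal V^*\times\mathbb R$ misses $(\xi,0)$. Separation gives $v\in\mathcal V$ and $\rho\in\mathbb R$ such that $\langle\!\langle\xi,v\rangle\!\rangle>0$, while $(\eta,v)_Q\le\rho m$ on the cone.

Since $m\ge0$ there, we may increase $\rho$ and rescale to $\rho=1$. Then $\int_Q\eta(y+v)\le\int_Q|\eta|$ for all $\eta\in L^\infty(Q)$. Hence $|y+v|\le1$, a contradiction. This proves (2.4).

The other assertions follow from $\int_Q|\eta|\le\delta+(\eta,y)_Q$, from $(\eta v)^+\le|\eta|-\eta y$, and from $|\eta v|=2(\eta v)^+-\eta v$. ∎

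## 3 Penalty approximation of the state system

Assumptions (A1)–(A5) are in force from now on. We use the following part of [6, Thm. 2.6].

**Theorem 3.1.** *For every $u\in H^1(0,T;H)$, the state system has a solution with*

$$y\in H^1(0,T;(V_A^r)^*)\cap L^\infty(0,T;V),\qquad\tau^{1/2}\partial_ty\in L^2(Q),\qquad\mu\in L^2(0,T;V_A^r).$$

*The corresponding norms are bounded when $u$ varies in a bounded set. The component $y=:\mathcal S(u)$ is unique.*

With such a solution we associate the *reaction* $\xi:=\mu+u-\tau\partial_ty-B^{2\sigma}y-f'(y)\in\mathcal V^*$. Testing (1.1) by the $e_j$ shows that $y-y_0\in\mathcal Z$ and that $(\tau\partial_ty-\mu,v)=(\partial_ty,v)_X$ for $v\in G$. Therefore, a.e. in $(0,T)$,

$$(\partial_ty,v)_X+(B^\sigma y,B^\sigma v)+(f'(y),v)+\langle\xi,v\rangle=(u,v)\quad\forall v\in W,\tag{3.1}$$

$$\langle\xi,v-y\rangle\le0\quad\forall v\in K.\tag{3.2}$$

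**Lemma 3.2.** *Let $y_i=\mathcal S(u_i)$, with reactions $\xi_i$, for $i=1,2$. Then*

$$\|y_1-y_2\|_{\mathcal Y}\le C\|u_1-u_2\|_Q,\qquad0\le-\langle\!\langle\xi_2,y_1-y_2\rangle\!\rangle\le C\|u_1-u_2\|_Q^2 .\tag{3.3}$$

*Moreover, $\mathcal S$ maps bounded subsets of $H^1(0,T;H)$ into bounded subsets of $H^1(T/2,T;V)$.*

*Proof.* Test the difference of the equations (3.1) by $w:=y_1-y_2$. By (2.2) and Young's inequality,

$$\frac12\frac d{dt}\big(e^{-2kt}|w|_X^2\big)+e^{-2kt}\Big(\frac14\|w\|_V^2+\langle\xi_1,w\rangle-\langle\xi_2,w\rangle\Big)\le e^{-2kt}\|u_1-u_2\|^2 .$$

Both $\langle\xi_1,w\rangle$ and $-\langle\xi_2,w\rangle$ are nonnegative, so (3.3) follows.

Now apply the same inequality to $y(\cdot+\delta)$ and $y$ on $(t_0,T-\delta)$, where $0<\delta<T/2$. Averaging over $t_0\in(0,T/2)$ gives

$$\int_{T/2}^{T-\delta}\|y(t+\delta)-y(t)\|_V^2\,dt\le C\delta^2\big(\|\partial_ty\|_{L^2(0,T;X)}^2+\|\partial_tu\|_Q^2\big).$$

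Theorem 3.1 yields the last assertion. ∎

Put $\pi(a):=(a-1)^+-(a+1)^-$. This function is nondecreasing and $1$-Lipschitz, $\pi^2$ is convex, and

$$\pi(a)(a-a')\ge\pi(a)^2\quad\text{if }|a'|\le1.\tag{3.4}$$

For $\varepsilon>0$, the result quoted at (2.3) provides a unique $y^\varepsilon=:\mathcal S_\varepsilon(u)\in y_0+\mathcal P$ with $y^\varepsilon(0)=y_0$ and

$$[\partial_ty^\varepsilon,v]+(B^\sigma y^\varepsilon,B^\sigma v)+(f'(y^\varepsilon)+\varepsilon^{-1}\pi(y^\varepsilon),v)=(u,v)\quad\forall v\in W.\tag{3.5}$$

**Lemma 3.3.** *As $\varepsilon\searrow0$, we have $\|\mathcal S_\varepsilon(u)-\mathcal S(u)\|_{\mathcal Y}\to0$, uniformly on compact subsets of $H^1(0,T;H)$.*

*Proof.* Fix $u$ and put $w^\varepsilon:=y^\varepsilon-y$. Subtract (3.1) from (3.5) and test by $e^{-2kt}w^\varepsilon$. By (2.2) and (3.4), for $t'\in[0,T]$,

$$\frac12e^{-2kt'}|w^\varepsilon(t')|_X^2+\int_0^{t'}e^{-2kt}\Big(\frac12\|w^\varepsilon\|_V^2+\frac1\varepsilon\|\pi(y^\varepsilon)\|^2\Big)dt\le\int_0^{t'}e^{-2kt}\langle\xi,w^\varepsilon\rangle\,dt .$$

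Thus $w^\varepsilon$ is bounded in $\mathcal W$, and $\pi(y^\varepsilon)\to0$ in $L^2(Q)$. By convexity of $\pi^2$, every weak limit point $w$ satisfies $|y+w|\le1$. By (3.2), the upper limit of the right-hand side for $t'=T$ is then nonpositive. So $w^\varepsilon\to0$ in $\mathcal W$, and the same inequality gives convergence in $\mathcal Y$.

By monotonicity of $\pi$, the first estimate in (3.3) holds for $\mathcal S_\varepsilon$ with $C$ independent of $\varepsilon$. This gives the uniformity. ∎

## 4 Variations of optimal controls

Fix a *locally optimal* control $\bar u\in\mathcal U_{\rm ad}$. By this we only mean that, for each $u\in\mathcal U_{\rm ad}$, the cost of $\bar u+s(u-\bar u)$ is at least that of $\bar u$ for all small $s>0$. Let $\bar y:=\mathcal S(\bar u)$, let $\bar\xi$ be an associated reaction, and put

$$d:=1-|\bar y|,\qquad g_1:=\beta_1(\bar y(T)-y_\Omega),\qquad g_2:=\beta_2(\bar y-y_Q).$$

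We make one further assumption:

**(A6)** If $\tau=0$, then $g_1\in V_A^r$.

It holds if $\beta_1=0$. It also holds if $V\subset V_A^r$ and $y_\Omega\in V_A^r$, as for the classical nonviscous system with $y_\Omega\in H^1(\Omega)$.

For every $\tau\ge0$ there is now a unique $q_T\in X$ with $(q_T,v)_X=(g_1,v)$ for all $v\in G$. We define

$$\ell(v):=(q_T,v(T))_X+(g_2,v)_Q\quad(v\in\mathcal Y),$$

$$b(v,w):=(B^\sigma v,B^\sigma w)+(f''(\bar y)v,w),\qquad R(z):=f'(\bar y+z)-f'(\bar y)-f''(\bar y)z,$$

where the dependence of $b$ on $t$ is not displayed. Let $D$ be the convex set of all $h\in\mathcal U_{\rm ad}-\bar u$ with $\|h\|_{H^1(0,T;H)}\le1$.

**Lemma 4.1.** *For $h\in D$ and $s\in(0,1]$, let $z_h:=\mathcal S(\bar u+sh)-\bar y$. Then, uniformly in $h$,*

$$\|z_h\|_{\mathcal Y}\le Cs,\qquad0\le-\langle\!\langle\bar\xi,z_h\rangle\!\rangle\le Cs^2,\qquad\|R(z_h)\|_Q=o(s)\ \text{ as }s\searrow0 .\tag{4.1}$$

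*For every compact $\Delta\subset D$,*

$$\liminf_{s\searrow0}\ \inf_{h\in\Delta}\big(s^{-1}\ell(z_h)+\beta_3(\bar u,h)_Q\big)\ge0 .\tag{4.2}$$

*Proof.* The first two estimates are (3.3). Next, $R(z_h)=\rho z_h$ with

$$\rho:=\int_0^1\big(f''(\bar y+az_h)-f''(\bar y)\big)\,da .$$

We have $|\rho|\le2L$. Since $f''$ is uniformly continuous on $[-1,1]$, $\rho\to0$ in measure along any sequence of pairs $(s,h)$ with $s\to0$. Lemma 2.1, applied to $z_h/s$, completes (4.1).

By Lemma 3.2,

$$\|z_h(T)\|_V^2\le C\|z_h\|_{L^2(T/2,T;V)}\|z_h\|_{H^1(T/2,T;V)}\le Cs .$$

So (2.1) gives $\|z_h(T)\|^2\le C\delta s+C_\delta s^2$ for all $\delta>0$, that is, $\|z_h(T)\|^2=o(s)$. Consequently,

$$\mathcal J(\bar y+z_h,\bar u+sh)-\mathcal J(\bar y,\bar u)=\ell(z_h)+s\beta_3(\bar u,h)_Q+o(s).$$

This proves (4.2) for a single $h$. The functions $h\mapsto s^{-1}\ell(z_h)$ are Lipschitz uniformly in $s$, by (3.3). Hence (4.2) holds on compact sets. ∎

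We next describe the geometry of the constraint along $\bar y$. Let $\mathcal T(t)$ be the closure in $W$ of the convex cone

$$\{w\in W:\bar y(t)+\alpha w\in K\text{ for some }\alpha>0\}.$$

The *critical cone* is $\mathcal K(t):=\{w\in\mathcal T(t):\langle\bar\xi(t),w\rangle=0\}$.

A *weight* is a function $\theta\in C^1([0,T])$ with $\theta\ge0$ and $\theta'\ge2k\theta$. Examples are $e^{2kt}$ and $te^{2kt}$. For a weight $\theta$ and $q\in\mathcal W$, the *curvature* is

$$\mathcal C_\theta(q):=\inf\ \liminf_{n\to\infty}\int_0^T\theta(t)\,\frac{-\langle\bar\xi(t),w_n(t)\rangle}{\alpha_n(t)}\,dt .\tag{4.3}$$

The infimum extends over all sequences of positive step functions $\alpha_n$ on $(0,T)$ and of elements $w_n\in\mathcal W$ such that

$$\|\alpha_n\|_\infty\to0,\qquad w_n\rightharpoonup q\ \text{ in }\mathcal W,\qquad|\bar y+\alpha_nw_n|\le1\ \text{ a.e. in }Q .\tag{4.4}$$

We put $\inf\emptyset=+\infty$. By (3.2), the integrand in (4.3) is nonnegative. With constant $\alpha_n$, (4.3) would be half the weak second subderivative, in the sense of [4], of the indicator function of the constraint.

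**Lemma 4.2.** *If $\mathcal C_\theta(q)<\infty$ for $\theta=e^{2kt}$, then $q(t)\in\mathcal K(t)$ for a.e. $t$, and $\bar yq\le0$ a.e. on $\{|\bar y|=1\}$.*

*Proof.* Take a sequence (4.4) with bounded integrals in (4.3). By Mazur's lemma, suitable convex combinations of the $w_n$ converge to $q$ in $W$ for a.e. $t$. Thus $q(t)\in\mathcal T(t)$, which implies the stated sign and $\langle\bar\xi(t),q(t)\rangle\le0$. Finally, $0\le-\langle\!\langle\bar\xi,w_n\rangle\!\rangle\le C\|\alpha_n\|_\infty$, so $\langle\!\langle\bar\xi,q\rangle\!\rangle=0$. ∎

## 5 Adjoint system and first-order optimality conditions

We keep the setting of Section 4. For a weight $\theta$ and $q\in\mathcal W$, put

$$\mathcal E_\theta(q):=\frac{\theta(T)}2|q_T|_X^2+\int_0^T\theta\,(g_2,q)\,dt-\int_0^T\Big(\frac{\theta'}2|q|_X^2+\theta\,b(q,q)\Big)dt .\tag{5.1}$$

This quantity will represent the weighted product of the multiplier and the adjoint state; see (5.4) and Remark 5.6. By (2.2), the last integral is a nonnegative continuous quadratic form. Hence $\mathcal E_\theta$ is weakly upper semicontinuous on $\mathcal W$.

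Call $N:Q\times\mathbb R\to\mathbb R$ *admissible* if it is measurable on $Q$, nondecreasing and uniformly Lipschitz in its last argument, and $N(\cdot,0)=0$.

**Lemma 5.1.** *For admissible $N$, the problem*

$$-[\partial_tq,v]+b(q,v)+(N(q),v)=(g_2,v)\quad\forall v\in W,\qquad q(T)=q_T,\tag{5.2}$$

*has a unique solution $q\in\mathcal P$. There is a constant $C_0>0$, independent of $N$, such that*

$$\|q\|_{\mathcal Y}+(N(q),q)_Q\le C_0 .\tag{5.3}$$

*For every weight $\theta$ and every $v\in\mathcal P$ with $v(0)=0$,*

$$\mathcal E_\theta(q)=\int_Q\theta N(q)q+\frac{\theta(0)}2|q(0)|_X^2,\tag{5.4}$$

$$(N(q),v)_Q=\ell(v)-\int_0^T\big([\partial_tv,q]+b(q,v)\big)\,dt .\tag{5.5}$$

*If $\tilde q$ corresponds to another admissible $\tilde N$, then $\|\tilde q-q\|_{\mathcal W}\le C\|\tilde N(q)-N(q)\|_Q$.*

*Proof.* After time reversal, (2.3) holds, which gives solvability. Testing by $e^{2kt}q$ on $(t,T)$ and using (2.2) yields (5.3). Testing by $\theta q$ and by $v$, and integrating by parts, yields (5.4) and (5.5). For the last claim, test the difference of the equations by $e^{2kt}(\tilde q-q)$ and use the monotonicity of $\tilde N$. ∎

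Let $\mathcal B$ be the closed ball of radius $C_0$ about zero in $\mathcal W$, and let $\operatorname{dist}$ be a metric inducing its weak topology. Given $n\in\mathbb N$, divide $(0,T)$ into intervals $I_1,\dots,I_n$ of equal length. We identify $\alpha\in\mathbb R^n$ with the step function that equals $\alpha^j$ on $I_j$, and we set

$$a_j(q):=-\int_{I_j}\langle\bar\xi,q\rangle\,dt .$$

**Lemma 5.2.** *Let $n$, $\delta>0$, and $0<\alpha_*<\alpha^*$ be given. There is $\kappa>0$ with the following property. If $\alpha\in[\alpha_*,\alpha^*]^n$ and $q\in\mathcal B$ satisfy $\|\pi(\bar y+\alpha q)\|_Q^2\le(\alpha^*)^2C_0/\kappa$, then some $w\in\mathcal B$ satisfies*

$$|\bar y+\alpha w|\le1,\qquad\operatorname{dist}(q,w)\le\delta,\qquad|a_j(q)-a_j(w)|\le\delta\quad(1\le j\le n).\tag{5.6}$$

*Proof.* Otherwise there are counterexamples $(\alpha_m,q_m)$ for $\kappa=m\in\mathbb N$. Along a subsequence, $\alpha_m\to\alpha$ and $q_m\rightharpoonup q$. Convexity of $\pi^2$ gives $|\bar y+\alpha q|\le1$. The functions $w_m:=\min\{1,\alpha/\alpha_m\}\,q$ belong to $\mathcal B$, satisfy $|\bar y+\alpha_mw_m|\le1$, and converge to $q$. So (5.6) holds for $(\alpha_m,q_m,w_m)$ when $m$ is large, a contradiction. ∎

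We now construct the adjoint states. In Steps 1–4, $n$ is fixed. Constants $C$ depend neither on $n$ nor on the parameters chosen below.

**Step 1: Choice of the parameters.** Let $\{h_i\}\subset D$ be dense in $D$ for the norm of $L^2(Q)$, and let $\Delta_n:=\operatorname{conv}\{h_1,\dots,h_n\}$. We make four choices, in this order.

1. By Lemma 4.1, choose $s\in(0,n^{-8}]$ such that
$$\ell(z_h)+s\beta_3(\bar u,h)_Q\ge-\frac sn,\qquad\|R(z_h)\|_Q\le\frac sn\qquad\forall h\in\Delta_n.\tag{5.7}$$
2. Choose $\eta$ by Lemma 2.2, applied to $(\bar y,\bar\xi)$ with $\delta=s^5$.
3. Choose $\kappa$ by Lemma 5.2, with $\delta=s^2$ and
$$\alpha_*:=\frac{s^2}{C_0+1},\qquad\alpha^*:=(C_0\|\bar\xi\|_{\mathcal V^*}+1)\,s^{-1/4}.$$
4. By Lemma 3.3, choose $\varepsilon\in(0,s^2]$ such that $z:=\mathcal S_\varepsilon(\bar u+sh)-\bar y$ satisfies
$$\|z-z_h\|_{\mathcal Y}\le\frac{s^5}{1+\kappa+\|\eta\|_Q}\qquad\forall h\in\Delta_n.\tag{5.8}$$

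Put $\zeta:=\varepsilon^{-1}\pi(\bar y+z)$. Then $z\in\mathcal P$, $z(0)=0$, and

$$[\partial_tz,v]+b(z,v)+(R(z)+\zeta,v)-\langle\bar\xi,v\rangle=s(h,v)\quad\forall v\in W.\tag{5.9}$$

We introduce the nonnegative coefficients

$$\gamma:=\frac{|\eta|}{|z|+s^4},\qquad\chi_\pm:=\frac{\zeta^\pm}{|z|+\varepsilon^2},\qquad\chi:=\chi_++\chi_- .$$

Wherever $\zeta\ne0$, it has the sign of $z$, and $|z|\ge\max\{d,\varepsilon|\zeta|\}$. Hence

$$\chi\le\frac1\varepsilon,\qquad|\chi z-\zeta|=\varepsilon^2\chi\le s^2,\qquad\chi d^2\le\chi z^2\le\zeta z .\tag{5.10}$$

Test (5.9) by $e^{-2kt}z$. We have $b(z,z)+(R(z),z)\ge\|B^\sigma z\|^2-L\|z\|^2$ and $\langle\bar\xi,z_h\rangle\le0$. So (2.2), (4.1), and (5.8) give

$$\int_Q\zeta z\le Cs^2 .\tag{5.11}$$

Moreover, Lemma 2.2, (4.1), and (5.8) give

$$\int_Q(\eta z)^+\le2s^5,\qquad\int_Q|\eta|(|z|+s^4)\le Cs^2,\qquad\int_Q\gamma d^2\le s^{-4}\int_Q|\eta|d\le s .\tag{5.12}$$

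**Step 2: Two adjoint equations.** We treat two admissible nonlinearities in parallel. For $h\in\Delta_n$ and $\alpha\in[\alpha_*,\alpha^*]^n$, let

$$\text{Case 1:}\quad N(q):=s\gamma q+\chi q+\nu(q),\qquad\nu(q):=\frac\kappa\alpha\,\pi(\bar y+\alpha q);$$

$$\text{Case 2:}\quad N(q):=\gamma q+M(q),\qquad M(q):=\chi_-q^+-\chi_+q^- .$$

Let $q$ solve (5.2). Each summand of $N(q)$ has the sign of $q$, so (5.3) bounds its product with $q$ separately. In both cases $\int_Qs\gamma q^2\le C_0$. By the Cauchy–Schwarz inequality, (2.4), and (5.12),

$$\int_0^T|\langle\bar\xi,q\rangle|\,dt\le C_0s^5+\Big(\int_Q\gamma q^2\Big)^{1/2}\Big(\int_Q|\eta|(|z|+s^4)\Big)^{1/2}\le Cs^{1/2}.\tag{5.13}$$

In Case 1, put $p_j:=\int_{I_j}(\nu(q),q)\,dt\ge0$, so that $\sum_jp_j\le C_0$. Since $|\nu(q)|\le\kappa|q|$,

$$\|\pi(\bar y+\alpha q)\|_Q^2\le\frac{(\alpha^*)^2}{\kappa}(\nu(q),q)_Q\le\frac{(\alpha^*)^2C_0}\kappa .$$

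Thus there is $w\in\mathcal B$ satisfying (5.6) with $\delta=s^2$. By (3.2), $a_j(w)\ge0$, and therefore

$$a_j(q)\ge-s^2 .\tag{5.14}$$

**Step 3: The fixed point.** The map $h\mapsto z$ is continuous into $L^2(Q)$. For the fixed parameters, the coefficients $\gamma$ and $\chi_\pm$ are therefore uniformly bounded and continuous in measure with respect to $h$. By Lemma 5.1 and dominated convergence, $q\in\mathcal W$ depends continuously on $(h,\alpha)$, and so do the $p_j$.

Let $\operatorname{Proj}$ be the $L^2(Q)$-projection onto $\Delta_n$. In Case 1, consider

$$(h,\alpha)\longmapsto\Big(\operatorname{Proj}(h-q-\beta_3\bar u),\ \Big(\frac{a_j(q)^++s^2}{p_j+s^{1/4}}\Big)_{j=1}^n\Big).$$

By the choice of $\alpha_*$ and $\alpha^*$, this continuous map sends $\Delta_n\times[\alpha_*,\alpha^*]^n$ into itself. In Case 2, we use only the first component. Brouwer's theorem gives a fixed point, which we keep from now on. It satisfies

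$$(q+\beta_3\bar u,\,h'-h)_Q\ge0\quad\forall h'\in\Delta_n .\tag{5.15}$$

In Case 1, we also obtain, using (5.13),

$$\alpha^j(p_j+s^{1/4})=a_j(q)^++s^2,\qquad\|\alpha\|_\infty\le Cs^{1/4}.\tag{5.16}$$

**Step 4: A duality estimate.** Test (5.9) by $q$ and use (5.5) with $v=z$. This gives

$$s(h,q)_Q=\ell(z)+(R(z),q)_Q-\Gamma,\qquad\Gamma:=(N(q),z)_Q-(\zeta,q)_Q+\langle\!\langle\bar\xi,q\rangle\!\rangle .\tag{5.17}$$

We claim that $\Gamma\le Cs^{3/2}$.

*Case 1.* We write

$$\Gamma=(s\gamma q,z)_Q+(\chi z-\zeta,q)_Q+(\nu(q),z-z_h)_Q+\Big((\nu(q),z_h)_Q-\sum_ja_j(q)\Big).$$

By (5.12), the first term is at most $C_0^{1/2}(s\int_Q\gamma z^2)^{1/2}\le Cs^{3/2}$. The next two are at most $Cs^2$, by (5.10) and (5.8).

Since $|\bar y+z_h|\le1$, (3.4) yields $\nu(q)z_h\le\alpha\,\nu(q)q$ pointwise. Then (5.16) and (5.14) give

$$(\nu(q),z_h)_Q\le\sum_j\alpha^jp_j\le\sum_j\big(a_j(q)^++s^2\big)\le\sum_ja_j(q)+2ns^2 .$$

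As $n\le s^{-1/8}$, the claim follows.

*Case 2.* We have $z>0$ where $\chi_+>0$, and $z<0$ where $\chi_->0$. Hence $M(q)z\le\chi qz$, and

$$\Gamma\le(\gamma z+\eta,q)_Q+\langle\!\langle\bar\xi-\eta,q\rangle\!\rangle+(\chi z-\zeta,q)_Q .$$

The last two terms are at most $Cs^2$. Put $m:=s^4|\eta|+2(\eta z)^+$. Then

$$|\gamma z+\eta|=\frac m{|z|+s^4},\qquad m\le2|\eta|(|z|+s^4),$$

so that $|\gamma z+\eta|^2\le2m\gamma$. Lemma 2.2 and (5.12) give $\int_Qm\le Cs^4$. The first term is therefore at most $(2\int_Qm)^{1/2}(\int_Q\gamma q^2)^{1/2}\le Cs^2$. This proves the claim.

In both cases, (5.7), (5.8), and (5.17) now imply $(q+\beta_3\bar u,h)_Q\ge-C/n$. Adding (5.15), we find

$$(q+\beta_3\bar u,h')_Q\ge-\frac Cn\qquad\forall h'\in\Delta_n .\tag{5.18}$$

**Step 5: The limit $n\to\infty$.** Write $q_n,w_n,\alpha_n$ for the objects just constructed. The other quantities also depend on $n$, and $s\to0$. By (5.3), along a subsequence,

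$$q_n\to\bar q\quad\text{weakly in }\mathcal W\text{ and weakly-star in }L^\infty(0,T;X).$$

From (5.18) we get $(\bar q+\beta_3\bar u,h_i)_Q\ge0$ for all $i$. By density and scaling,

$$\int_Q(\bar q+\beta_3\bar u)(u-\bar u)\ge0\qquad\forall u\in\mathcal U_{\rm ad}.\tag{5.19}$$

Let $c_n:=N(q_n)/q_n$, with $c_n:=0$ where $q_n=0$. Then $0\le c_n\in L^\infty(Q)$, and $q_n$ solves the linear problem

$$-[\partial_tq_n,v]+b(q_n,v)+(c_nq_n,v)=(g_2,v)\quad\forall v\in W,\qquad q_n(T)=q_T .\tag{5.20}$$

By (5.5), $c_nq_n$ converges weakly in $\mathcal Z^*$ to the functional $\Lambda$ given by

$$\langle\Lambda,v\rangle_{\mathcal Z}=\ell(v)-\int_0^T\Big((\partial_tv,\bar q)_X+(B^\sigma\bar q,B^\sigma v)+(f''(\bar y)\bar q,v)\Big)dt\qquad\forall v\in\mathcal Z.\tag{5.21}$$

In Case 1, we have $d\le\alpha_n|q_n|$ wherever $\nu(q_n)\ne0$. So $\nu$ contributes at most $C_0\|\alpha_n\|_\infty^2$ to $\int_Qc_nd^2$. In both cases, (5.10)–(5.12) and (5.16) therefore give

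$$\int_Qc_n(1-|\bar y|)^2\to0 .\tag{5.22}$$

Since $|(c_nq_n,v)_Q|^2\le C_0\int_Qc_nv^2$, it follows that

$$\langle\Lambda,v\rangle_{\mathcal Z}=0\quad\text{if }v\in\mathcal Z\text{ and }|v|\le C(1-|\bar y|)\text{ a.e. for some }C .\tag{5.23}$$

Furthermore, (5.13) gives $\langle\bar\xi,\bar q\rangle=0$ a.e. in $(0,T)$. By (5.4) and upper semicontinuity, $\mathcal E_\theta(\bar q)\ge0$ for every weight. Each case yields one more condition.

*Case 1.* By (5.6) and (5.16), the sequence $(\alpha_n,w_n)$ satisfies (4.4) with limit $\bar q$, and

$$a_j(w_n)\le a_j(q_n)^++s^2=\alpha_n^j(p_j+s^{1/4}).$$

Let $\theta$ be a weight. Using $-\langle\bar\xi,w_n\rangle\ge0$, $ns^{1/4}\le1/n$, and (5.4), we obtain

$$\int_0^T\theta\,\frac{-\langle\bar\xi,w_n\rangle}{\alpha_n}\,dt\le\sum_j\Big(\sup_{I_j}\theta\Big)(p_j+s^{1/4})\le\mathcal E_\theta(q_n)+\frac{C_0T\|\theta'\|_\infty+\|\theta\|_\infty}n .$$

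The definition (4.3) and the upper semicontinuity of $\mathcal E_\theta$ give

$$\mathcal E_\theta(\bar q)\ge\mathcal C_\theta(\bar q)\ge0 .\tag{5.24}$$

*Case 2.* Let $v\in\mathcal Z$ satisfy $|\bar y+v|\le1$ and $\langle\!\langle\bar\xi,v\rangle\!\rangle=0$. Then $|v|\le2$, and (2.5) gives

$$\int_Q\gamma v^2\le2s^{-4}\int_Q|\eta v|\le2s(\|v\|_{\mathcal V}+2).$$

Hence $(\gamma q_n,v)_Q\to0$. On $\{\zeta>0\}$ we have $M(q_n)\le0$ and $v<z$. On $\{\zeta<0\}$ both inequalities are reversed. Since $M(q_n)^2=\chi M(q_n)q_n$, it follows from (5.10) and (5.11) that

$$(M(q_n),v)_Q\ge(M(q_n),z)_Q\ge-C_0^{1/2}\Big(\int_Q\chi z^2\Big)^{1/2}\ge-Cs .$$

In the limit,

$$\langle\Lambda,v\rangle_{\mathcal Z}\ge0\quad\text{if }v\in\mathcal Z,\ \ |\bar y+v|\le1,\ \ \langle\!\langle\bar\xi,v\rangle\!\rangle=0 .\tag{5.25}$$

Case 1 and Lemma 4.2 establish our main result.

**Theorem 5.3.** *Assume (A1)–(A5), and let $\bar u$ be a locally optimal control for (CP) that satisfies (A6). Then there is a pair $(\bar q,\Lambda)$ with the following properties.*

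(i) *$\bar q\in L^\infty(0,T;X)\cap L^2(0,T;W)$ and $\Lambda\in\mathcal Z^*$.*

(ii) *The adjoint equation (5.21) holds.*

(iii) *The variational inequality (5.19) holds.*

(iv) *There are nonnegative $c_n\in L^\infty(Q)$ satisfying (5.22) such that the solutions of (5.20) obey $q_n\rightharpoonup\bar q$ in $\mathcal W$ and $c_nq_n\rightharpoonup\Lambda$ in $\mathcal Z^*$. In particular, the slackness condition (5.23) holds.*

(v) *$\bar q(t)\in\mathcal K(t)$ for a.e. $t$. In particular, $\langle\bar\xi(t),\bar q(t)\rangle=0$ for a.e. $t$, and $\bar y\bar q\le0$ a.e. on $\{|\bar y|=1\}$.*

(vi) *The curvature inequality $\mathcal E_\theta(\bar q)\ge\mathcal C_\theta(\bar q)\ge0$ holds for every nonnegative $\theta\in C^1([0,T])$ with $\theta'\ge2k\theta$.*

Case 2 establishes the companion result. Its last sentence holds because (5.19) then determines $\bar q$, and (5.21) determines $\Lambda$.

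**Theorem 5.4.** *Under the same assumptions, there is a possibly different pair $(\bar q,\Lambda)$ that satisfies (i)–(iv) and the sign condition (5.25). For this pair, $\langle\bar\xi,\bar q\rangle=0$ a.e. in $(0,T)$, and $\mathcal E_\theta(\bar q)\ge0$ for every weight. If the cone generated by $\mathcal U_{\rm ad}-\bar u$ is dense in $L^2(Q)$, then the two pairs coincide and $\bar q=-\beta_3\bar u$.*

**Remark 5.5.** Under (1.3), we have $X=G$ and $W=H^1(\Omega)\cap G$, and $\mathcal Z$ is the test space of [8]. Statements (i)–(iii) are then exactly the conclusions of [8, Thm. 5.4]. Statements (iv)–(vi) are additional even in that case. Whenever $\bar\xi\in L^2(Q)$ with $\bar\xi\in\partial I_{[-1,1]}(\bar y)$ a.e., (v) gives the familiar relation $\bar\xi\bar q=0$ a.e. in $Q$.

**Remark 5.6.** The inequality $\langle\Lambda,\bar q\rangle_{\mathcal Z}\ge0$ discussed in [8, Rem. 5.6] needs an interpretation, since $\bar q$ need not lie in $\mathcal Z$. If $\bar q\in H^1(0,T;X)$ and $\theta(0)=0$, then $\theta\bar q\in\mathcal Z$, and (5.21) gives

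$$\mathcal E_\theta(\bar q)=\langle\Lambda,\theta\bar q\rangle_{\mathcal Z}+\frac{\theta(T)}2|\bar q(T)-q_T|_X^2 .$$

Thus $\mathcal E_\theta$ extends the weighted product and accounts for a possible jump at the final time. The restriction $\theta'\ge2k\theta$ is what permits the passage to the limit under weak convergence. We do not assert (vi) for other $\theta$, nor that the constant in front of $\mathcal C_\theta$ is optimal.

## 6 Pointwise conditions for operators of high order

In this section we assume that $V$ is continuously and densely embedded in $C^0(\overline\Omega)$. For the Neumann Laplacian $B$, this holds if $\sigma>3/4$.

By (3.2), $|\langle\bar\xi(t),v\rangle|\le\langle\bar\xi(t),\bar y(t)\rangle\|v\|_\infty$ for $v\in V$. So $\bar\xi(t)$ is a measure whose total variation equals $\langle\bar\xi(t),\bar y(t)\rangle$. It follows that $\bar\xi(t)=\bar y(t)\,m_t$, where $m_t\ge0$ is carried by the contact set $\{x\in\overline\Omega:|\bar y(x,t)|=1\}$. The function $t\mapsto m_t(\overline\Omega)$ belongs to $L^2(0,T)$.

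**Corollary 6.1.** *Let $\bar q$ be as in Theorem 5.3. For a.e. $t$, we have $\bar y\bar q\le0$ at every contact point, and $\bar q(t)=0$ on $\operatorname{supp}m_t$.*

*Suppose also that $V\subset C^{2,\varrho}(\overline\Omega)$ for some $\varrho\in(0,1)$, as holds for the Neumann Laplacian when $\sigma>7/4$. At interior contact points, put*

$$P:=-\bar y\,D^2\bar y\ge0,\qquad\Psi:=\sup_{\delta>0}\,(P+\delta I)^{-1}\nabla\bar q\cdot\nabla\bar q\in[0,\infty].$$

*Then, for every weight $\theta$,*

$$\mathcal E_\theta(\bar q)\ge\frac12\int_0^T\theta(t)\int_\Omega\Psi\,dm_t\,dt .\tag{6.1}$$

*In particular, $\nabla\bar q\perp\ker D^2\bar y$ holds $m_t$-a.e. in $\Omega$, for a.e. $t$.*

*Proof.* Convergence in $V$ is uniform, so every element of $\mathcal T(t)$ has the stated sign at all contact points. Since $\int\bar y\bar q\,dm_t=0$, the continuous function $\bar q(t)$ vanishes on $\operatorname{supp}m_t$.

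For (6.1), let $(\alpha_n,w_n)$ satisfy (4.4) with limit $\bar q$. Let $\varphi(x,t)$ be a bounded Borel vector field that vanishes for $x$ in a fixed neighborhood of $\partial\Omega$. For large $n$, a.e. $t$, and every contact point $x$,

$$\bar y(x,t)\,(\bar y+\alpha_nw_n)\big(x+\alpha_n\varphi(x,t),\,t\big)\le1 .$$

At interior contact points $\nabla\bar y=0$. Taylor's formula therefore gives, on the contact set,

$$-\frac{\bar yw_n}{\alpha_n}\ge\bar y\,\nabla w_n\cdot\varphi-\frac12P\varphi\cdot\varphi-C_\varphi\|\alpha_n\|_\infty^\varrho\big(\|\bar y(t)\|_V+\|w_n(t)\|_V\big).$$

Integrate against $\theta\,dm_t\,dt$. Because $m_t(\overline\Omega)$ is square integrable in $t$, the error tends to zero, and the first term on the right defines a bounded linear functional of $w_n\in\mathcal W$. Hence

$$\mathcal C_\theta(\bar q)\ge\int_0^T\theta\int_\Omega\Big(\bar y\,\nabla\bar q\cdot\varphi-\frac12P\varphi\cdot\varphi\Big)dm_t\,dt .$$

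Choose $\varphi=\bar y(P+\delta I)^{-1}\nabla\bar q$ at those contact points that have distance at least $1/j$ from $\partial\Omega$ and satisfy $|\nabla\bar q|\le j$. Put $\varphi=0$ elsewhere. At the selected points, the integrand is at least $\frac12(P+\delta I)^{-1}\nabla\bar q\cdot\nabla\bar q$. Let $j\to\infty$ and $\delta\searrow0$, and use monotone convergence and (vi). The last assertion expresses the finiteness of $\Psi$. ∎

We close by showing that the reaction can be singular, and that (vi) does not follow from the other conditions.

**Example 6.2.** Let $0\in\Omega$, let $A$ be the Dirichlet Laplacian, and let $B$ be the Neumann Laplacian. Take $\sigma=2$ and arbitrary $r>0$ and $\tau\ge0$. Then $W=V\subset H^4(\Omega)\subset C^{2,1/2}(\overline\Omega)$.

Let $f(y)=-cy^2/2$, where $c>0$ is not an eigenvalue of $B^4$. The operator $\mathcal L:=B^4-c$ is an isomorphism from $V$ onto $V^*$. Put $\Phi:=\mathcal L^{-1}\delta_0\in V$, where $\delta_0$ is the Dirac measure at the origin. Choose $\psi_0,\psi_1\in C_c^\infty(\Omega)$ such that $0\le\psi_0<1$ away from the origin and, near the origin,

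$$\psi_0=1-|x|^2+\frac{c\,x_1^8}{8!}+x_1^9,\qquad\psi_1=\Phi(0)\Big(1+\frac{c\,x_1^8}{8!}\Big)+\nabla\Phi(0)\cdot x .$$

Then $\mathcal L\psi_0(0)=\mathcal L\psi_1(0)=0$ and $\nabla\mathcal L\psi_0(0)\ne0$. On $\overline\Omega$, we have $|\psi_1-\Phi|\le C|x|^2$ and $1-\psi_0\ge|x|^2/C$. For $m>0$, put

$$\bar y:=\psi_0+m(\psi_1-\Phi),\qquad\bar u:=\mathcal L(\psi_0+m\psi_1)\in C_c^\infty(\Omega).$$

If $m$ is small, then $-1<\bar y\le1$, the origin is the only contact point, $\bar u(0)=0$, and $\nabla\bar u(0)\ne0$. Since $\mathcal L\bar y+m\delta_0=\bar u$, the function $\bar y$ is the stationary state for $y_0=\bar y$ and the time-independent control $\bar u$. Here $\mu=0$ and $\bar\xi=m\delta_0$.

Now let $\mathcal U_{\rm ad}=H^1(0,T;H)$ and $\beta_1=\beta_2=\beta_3=1$, and set

$$q:=-\bar u,\qquad y_Q:=\bar y-\mathcal Lq,\qquad y_\Omega:=\bar y-(A^{-2r}+\tau I)q .$$

Then (A6) holds, $q_T=q$, and $q$ solves (5.20) with $c_n=0$. So the pair $(q,0)$ satisfies (i)–(iv) and (5.25), and

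$$\mathcal E_\theta(q)=\tfrac12\theta(0)|q|_X^2\ge0 .$$

The pair also satisfies (v). Indeed, $q$ vanishes at the origin, and for each $\delta>0$ we have $\bar y+\alpha(q-\delta)\in K$ when $\alpha>0$ is small. Thus $\bar u$ meets the sign conditions of strong stationarity for both the adjoint state and the multiplier.

Nevertheless, $\bar u$ is not locally optimal. If it were, (iii) would force $\bar q=q$ in Theorem 5.3. For $\theta=te^{2kt}$, the left-hand side of (6.1) would then vanish. The right-hand side is positive, because $m_t=m\delta_0$ and $\nabla q\neq0$ at the origin.
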